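# Round State Constraints, Duality, and Hölder Stability of Control Processes Without Inward Pointing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider linear control processes whose control restraint set is compact, convex and contains zero. The state is confined to a convex body about the origin. This body is viable, but no velocity need point into its interior. Under a roundness condition on the body, we prove that the admissible responses depend Hölder continuously on the initial state, up to the boundary. We also prove that a response which nearly satisfies the constraint is near one which satisfies it. The estimates do not depend on the control matrix or the control restraint set.

The roundness condition holds with exponent $1/2$ for $C^3$ boundaries of positive curvature, and with some exponent for every analytic boundary. For $l^p$ balls, $1<p<\infty$, we determine the best exponent that is valid uniformly in the dimension. For $p=4$ it is $\frac12-\frac{\sqrt3}{6}$. For the Euclidean ball we also allow a smooth nonlinear drift, and we deduce an arcsine law for steering an autonomous dissipative linear system to rest.

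## 1. INTRODUCTION

The duality theory of Heins and Mitter [1] rests on Rockafellar's notion of a stably set problem [2]. In such a problem, a perturbation $z$ of the response lowers the optimal cost by at most a multiple of $\|z\|$. Their state-constrained example [1, Section 4.5] is

$$\text{minimize }\tfrac12|x(T)|^2,\qquad \dot x=A(t)x+B(t)u,\quad x(0)=c,\quad |u|\le\rho,\quad |x|\le\beta, \tag{1.1}$$

with $|c|<\beta$. They infer stability by testing the zero control. This is legitimate when the free motion stays in the open ball, provided responses are given the uniform norm. (In $L^2$ the constraint set has no interior.) The multipliers are then measures [3].

We ask what is left of stability when the margin $\beta-|c|$ vanishes. More generally, let the state be confined to a convex set $G$, and assume only that $G$ is viable, so that the problem is feasible from every initial time and state. Does the optimal cost have a modulus of continuity on all of $G$, and what determines it?

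Convexity alone does not give one. The usual Slater argument bounds the multipliers by the reciprocal of the margin, which is not integrable, and continuity can indeed fail. Let $G\subset R^3$ be the convex hull of the horizontal unit circle and the points $(1,0,\pm1)$, and let $\dot x=(0,0,u)$. The state can move from $(1,0,0)$, but from no other point of the circle.

The established remedy is Soner's condition [4], which requires a strictly inward velocity at each boundary point. Conditions of this kind underlie the estimates for neighboring feasible trajectories of Frankowska and Rampazzo [5], Bettiol, Bressan and Vinter [6], Bressan and Facchi [7], and Frankowska, Marchini and Mazzola [8]. Dependence on the initial state under other hypotheses at the boundary is studied in [9, 10]. The work closest to ours is that of Colombo, Khalil and Rampazzo [11]. For driftless systems with two controls they obtain a square-root estimate from an inward pointing condition on Lie brackets, together with a sign condition of curvature type. We know of no earlier estimate of this kind that asks only for viability at the boundary. Our dynamics are more special than those of [4–11], since the control enters additively.

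We shall establish the following.

(i) For a linear process and a viable *round* set $G$ of exponent $\alpha$, the initial adjoint vector grows at most like the margin to the power $\alpha-1$. Hölder stability of order $\alpha$ follows for Lipschitz costs of the response, uniformly in $B$ and in the control restraint set (Section 3).

(ii) No such uniform modulus exists if $G$ has a corner or a boundary segment. For $l^p$ balls our exponent is the best one that is uniform in the dimension. Already for $x_1^4+x_2^4\le1$, the best uniform exponent is smaller than the value $1/4$ suggested by the flatness of the boundary (Section 4).

(iii) For a viable Euclidean ball, a square-root estimate with an explicit constant holds even for nonlinear drifts with Lipschitz derivative. For dissipative $A$ it gives a modulus for (1.1) that is independent of $A$, $B$, $\rho$, $T$ and the dimension (Section 5).

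The proof of (i) rests on a function of the state and the adjoint vector which the constraint multiplier can only decrease as time runs backward. Several other ingredients are borrowed. Roundness is modeled on the symmetry coefficient of Bregman distances of Bauschke, Bolte and Teboulle [12], and is akin to Benoist's quasisymmetric convexity [13]. The passage from a gradient bound to a Hölder bound is the classical one of Hardy and Littlewood. Section 5 uses the extremal aiming of Krasovskii and Subbotin [14].

## 2. ROUND CONVEX SETS

### 2.1. Definitions

Throughout, $G\subset R^n$ is compact and convex, with $0$ in its interior. Its gauge and support function are

$$\gamma(x)=\inf\{r>0\mid x\in rG\},\qquad N(\eta)=\max_{x\in G}\langle\eta,x\rangle .$$

We use the norm $\|x\|=\max\{\gamma(x),\gamma(-x)\}$, with dual norm $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$.

We call $G$ *smooth* if each $a\in\partial G$ has a unique outer normal $\nu(a)$ with $\langle\nu(a),a\rangle=1$. The depth of $x\in G$ below the tangent plane at $a$ is then

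$$\delta(x,a)=1-\langle\nu(a),x\rangle\ge0 .$$

*Definition 2.1.* Let $0<\alpha\le\frac12$ and $K\ge1$. A smooth set $G$ is *$(\alpha,K)$-round* if, for all distinct $a,x\in\partial G$,

$$\|x-a\|\le K\,\delta(x,a)^\alpha, \tag{2.1}$$

$$\frac{\delta(a,x)}{\delta(a,x)+\delta(x,a)}\ge\frac{\alpha}{1+K\delta(x,a)^\alpha}. \tag{2.2}$$

The left side of (2.1) is convex in $x$ and the right side is concave, so (2.1) extends to all $x\in G$. Taking $x=0$ gives $\|a\|\le K$. Hence

$$\|x\|\le K,\qquad \delta(x,a)\le2K\qquad(x\in G). \tag{2.3}$$

By (2.1), each $\eta\ne0$ attains its maximum over $G$ at a single point $a(\eta)$. Thus $N$ is $C^1$ away from the origin, with

$$\nabla N(\eta)=a(\eta),\qquad \eta=N(\eta)\,\nu(a(\eta)).$$

### 2.2. The $l^p$ Balls

Let $1<p<\infty$ and $1/p+1/q=1$. For real $x$, write $x^{\langle r\rangle}=|x|^r\operatorname{sgn}x$. Put

$$d_p(x,a)=\frac{|x|^p}{p}+\frac{|a|^p}{q}-x\,a^{\langle p-1\rangle},\qquad 
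\alpha_p=\inf_{x\ne a}\frac{d_p(a,x)}{d_p(a,x)+d_p(x,a)} . \tag{2.4}$$

The quotient is homogeneous of degree zero. It is positive and continuous off the diagonal, and tends to $\frac12$ at nonzero points of the diagonal. Hence $\alpha_p>0$. The identity

$$d_q(a^{\langle p-1\rangle},x^{\langle p-1\rangle})=d_p(x,a) \tag{2.5}$$

shows that $\alpha_p=\alpha_q$. Clearly $\alpha_2=\frac12$. For $p>2$, $a=1$ and $x\to0$, the quotient equals $(1+x)/p+o(x)$. Therefore

$$\alpha_p<\min\{1/p,\,1/q\}\qquad(p\ne2).$$

For $p=4$ the quotient is $\frac12+\frac{x^2-a^2}{4(a^2+ax+x^2)}$, whence $\alpha_4=\frac12-\frac{\sqrt3}6=0.2113\ldots$. In the language of [12], $\alpha_p/(1-\alpha_p)$ is the symmetry coefficient of $|x|^p$.

**THEOREM 2.2.** *The unit ball of $l^p_n$ is $(\alpha_p,K)$-round, with $K$ depending only on $p$.*

*Proof.* For unit vectors, $\delta(x,a)=\sum_i d_p(x_i,a_i)$. So the left side of (2.2) is at least $\alpha_p$.

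The uniform convexity of $l^p$ [15] gives $\|\frac12(x+a)\|\le1-k_p\|x-a\|^{\max\{2,p\}}$, with $k_p>0$ independent of $n$. Hence $\delta(x,a)\ge2k_p\|x-a\|^{\max\{2,p\}}$. Since $\delta\le2$ and $\alpha_p\le1/\max\{2,p\}$, (2.1) follows. ∥

### 2.3. Boundaries of Finite Type

Let $\xi_k$ be the least zero of the Legendre polynomial of degree $k$ on $[0,1]$. Thus $\xi_1=\frac12$ and $\xi_2=\alpha_4$. Gauss quadrature with $k$ nodes has positive weights and symmetric nodes, and is exact up to degree $2k-1$. This yields Chebyshev's inequalities

$$\int_0^1 sQ\,ds\ge\xi_k\int_0^1Q\,ds,\qquad \int_0^1(1-s)Q\,ds\ge\xi_k\int_0^1Q\,ds \tag{2.6}$$

for polynomials $Q$ of degree at most $2k-2$ that are nonnegative on $[0,1]$. The choice $Q=(1-s)^{2k-2}$ shows that $\xi_k\le1/(2k)$.

**THEOREM 2.3.** *Let $\partial G$ be of class $C^{2k+1}$. Assume that for every $a\in\partial G$ and $e\ne0$, one of the directional derivatives $\partial_e^j\gamma(a)$, $1\le j\le2k$, is nonzero. Then $G$ is $(\xi_k,K)$-round for some $K$.*

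*Proof.* Let $a,x\in\partial G$ with $r=\|x-a\|>0$ small, and put $e=(x-a)/r$. The convex function $\varphi(s)=\gamma(a+s(x-a))$ satisfies $\varphi(0)=\varphi(1)=1$. Therefore

$$\delta(a,x)=\varphi'(1)=\int_0^1s\varphi''\,ds,\qquad \delta(x,a)=-\varphi'(0)=\int_0^1(1-s)\varphi''\,ds .$$

By Taylor's formula, uniformly in $a$, $e$ and $s\in[0,1]$,

$$\varphi''(s)=\sum_{j=2}^{2k}r^j\,\partial_e^j\gamma(a)\frac{s^{j-2}}{(j-2)!}+O(r^{2k+1}).$$

By compactness, $\sum_{j=1}^{2k}|\partial_e^j\gamma(a)|$ is bounded away from zero. Also $\partial_e\gamma(a)=O(r)$, because $\varphi(0)=\varphi(1)$. So the displayed polynomial has a coefficient of modulus at least a constant times $r^{2k}$.

Add a fixed large multiple of $r^{2k+1}$ to this polynomial, obtaining $Q\ge0$ on $[0,1]$ with $\varphi''=Q+O(r^{2k+1})$. By equivalence of norms, $I=\int_0^1Q\,ds$ is at least a constant times $r^{2k}$. By (2.6), both depths are at least $(\xi_k-O(r))I$, and their sum is $(1+O(r))I$. Thus

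$$r\le C\delta(x,a)^{1/(2k)}\le C\delta(x,a)^{\xi_k},$$

and the left side of (2.2) is at least $\xi_k-O(r)$. This proves (2.1) and (2.2) for $r$ below some $r_0$.

The hypothesis excludes segments from $\partial G$. Hence both depths are bounded away from zero for $r\ge r_0$, and it suffices to enlarge $K$. ∥

*Remark.* A $C^3$ boundary of positive curvature satisfies the hypothesis with $k=1$. An analytic boundary satisfies it for some $k$. Otherwise compactness would produce a tangent line along which all derivatives of $\gamma$ vanish at the point of contact, and the whole line would lie in $\partial G$.

## 3. DUALITY AND HÖLDER STABILITY FOR LINEAR PROCESSES

### 3.1. Formulation of the Problem

Consider on $[0,T]$ the process

$$\dot x=A(t)x+B(t)u,\qquad u(t)\in\Omega. \tag{$\mathcal L$}$$

Here $A$ and $B$ are continuous, the controls are measurable, and $\Omega$ is compact and convex with $0\in\Omega$. Solutions are called *responses*. We regard them as elements of $C[0,T;R^n]$, with the norm $\|x\|_\infty=\max_t\|x(t)\|$.

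Let $X$ be the set of continuous functions with values in $G$. A response in $X$ is *admissible*, and $S(c)$ denotes the set of admissible responses with $x(0)=c$. The only hypothesis linking the process to $G$ is Nagumo's:

**(V)** *For each $t$ and each $a\in\partial G$ there is $u\in\Omega$ such that $A(t)a+B(t)u$ lies in the closed tangent cone to $G$ at $a$.*

For smooth $G$ this means $\langle\nu(a),A(t)a+B(t)u\rangle\le0$. By the viability theorem [16, Chapter 4], (V) implies that $S(c)\neq\emptyset$ for every $c\in G$.

In this section $G$ is $(\alpha,K)$-round and (V) holds. Set

$$\lambda(t)=\max\Big\{0,\ \max_{a\in\partial G}\langle\nu(a),A(t)a\rangle\Big\},\qquad C_0=4K^3\exp\Big(\alpha\int_0^T\lambda\,dt\Big).$$

If the free motion leaves $G$ invariant, then $\lambda=0$.

Let $J$ be a cost function on $C[0,T;R^n]$ with Lipschitz constant $1$, and put

$$V(c)=\min\{J(x)\mid x\in S(c)\}.$$

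The admissible responses form a compact convex set, by weak compactness of the controls and Ascoli's theorem. So the minimum is attained, and $V$ is finite and lower semicontinuous on $G$. It is convex when $J$ is convex.

### 3.2. The Maximal Principle and an Estimate for the Adjoint

The first lemma is standard; compare [1, Section 4.3] and [3]. Our adjoint has the opposite sign to that of [1]. We write $\Phi$ for the transition matrix of $A$.

**LEMMA 3.1.** *Let $J$ be convex, let $c\in\operatorname{int}G$, and let $x\in S(c)$ be optimal, with control $u$. There exist a vector measure $\pi$, of total variation at most $1$ for $\|\cdot\|_*$, and a finite measure $\mu\ge0$ carried by $\{t\mid x(t)\in\partial G\}$, such that*

$$\eta(t)=\int_{[t,T]}\Phi^*(s,t)\,\big[d\pi(s)+\nu(x(s))\,d\mu(s)\big]$$

*satisfies $\eta(0)\in\partial V(c)$ and*

$$\langle\eta(t),B(t)u(t)\rangle=\min_{v\in\Omega}\langle\eta(t),B(t)v\rangle\quad\text{a.e.} \tag{3.1}$$

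*Proof.* Write $c=rc'$ with $0\le r<1$ and $c'\in G$. Since $0\in\Omega$, multiplying an element of $S(c')$ by $r$ gives a response from $c$ in the interior of $X$.

The subdifferential sum rule therefore applies. It gives $\pi\in\partial J(x)$ and a normal to $X$ at $x$ whose sum $\omega$ satisfies $\int\langle y-x,d\omega\rangle\ge0$ for all responses $y$ from $c$. The normals to $X=\{y\mid\max_t\gamma(y(t))\le1\}$ at $x$ are the measures $\nu(x)\,d\mu$ of the statement.

For a response $y$ with control $v$ and any initial state, Fubini's theorem gives

$$\int\langle y-x,d\omega\rangle=\langle\eta(0),y(0)-c\rangle+\int_0^T\langle\eta,B(v-u)\rangle\,dt .$$

Taking $y(0)=c$ and varying $v$ yields (3.1). For every admissible $y$ we then have

$$J(y)-J(x)\ge\int\langle y-x,d\pi\rangle\ge\int\langle y-x,d\omega\rangle\ge\langle\eta(0),y(0)-c\rangle .$$

Hence $\eta(0)\in\partial V(c)$. ∥

**THEOREM 3.2.** *The adjoint of Lemma 3.1 satisfies*

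$$N(\eta(0))\le C_0\,(1-\gamma(c))^{\alpha-1}.$$

*Proof.* We first reverse time and spread out the jumps of $\eta$. Let $\chi=dt+|\pi|+\mu$ and $s_1=\chi([0,T])$. For $0\le s\le s_1$, let $t(s)$ be the largest $t$ with $\chi([t,T])\ge s$. This map carries Lebesgue measure to $\chi$. Let $\tau$, $g$, $\sigma$ be the densities of $dt$, $\pi$, $\mu$ with respect to $\chi$, evaluated at $t(s)$. Define

$$\tilde\eta(s)=\int_0^s\big[\tau A^*\eta+g+\sigma\nu(x)\big]\,ds',$$

where $A$, $\eta$, $x$ are evaluated at $t(s')$.

Since $\eta(t)=\int_t^TA^*\eta\,dt'+\omega([t,T])$, we have $\tilde\eta(\chi([t,T]))=\eta(t)$. Moreover $\tau=0$ when $t(s)$ is an atom of $\chi$, so $\tilde\eta(s)=\eta(t(s))$ wherever $\tau>0$.

Drop the tilde and write $x$ for $x(t(s))$. We now have Lipschitz functions of $s$ satisfying

$$\eta'=\tau A^*\eta+g+\sigma\nu(x),\qquad x'=-\tau(Ax+Bu).$$

For almost all $s$, (3.1) holds if $\tau>0$, and $x\in\partial G$ if $\sigma>0$. The function $\eta$ vanishes at $s=0$. At $s=s_1$ it equals the vector to be estimated, and $x=c$ there.

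Put

$$N=N(\eta),\qquad D=N-\langle\eta,x\rangle\ge0,\qquad L=N^\alpha D^{1-\alpha}+KD .$$

Consider an interval on which $D>0$. There $\eta\ne0$ and $L$ is locally Lipschitz. Let $a=a(\eta)$ and $\delta=D/N=\delta(x,a)$. Where $\sigma>0$, let $\delta^*=\delta(a,x)$. Differentiation gives

$$N'=\tau\langle\eta,Aa\rangle+\langle g,a\rangle+\sigma(1-\delta^*),$$

$$D'=\tau\langle\eta,Aa+Bu\rangle+\langle g,a-x\rangle-\sigma\delta^* .$$

Apply (V) at the point $a$, where $\eta$ is an outer normal. Together with (3.1), it shows that the first term of $D'$ is nonpositive. By (2.1) and (2.3),

$$N'\le\tau\lambda N+K\|g\|_*+\sigma,\qquad D'\le K\delta^\alpha\|g\|_*-\sigma\delta^* .$$

Insert these bounds in

$$L'=\alpha\delta^{1-\alpha}N'+\big[(1-\alpha)\delta^{-\alpha}+K\big]D' .$$

The coefficient of $\sigma$ is

$$\delta^{-\alpha}\big[\alpha(\delta+\delta^*)-(1+K\delta^\alpha)\delta^*\big],$$

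which is nonpositive by (2.2). The coefficient of $\|g\|_*$ is

$$\alpha K\delta^{1-\alpha}+(1-\alpha)K+K^2\delta^\alpha\le4K^3 .$$

The remaining term is $\alpha\tau\lambda N\delta^{1-\alpha}\le\alpha\tau\lambda L$. Consequently

$$L'\le\alpha\lambda\tau L+4K^3\|g\|_*\quad\text{a.e. on }\{L>0\}.$$

Now $L$ is continuous and vanishes at $s=0$. Also $\int\|g\|_*\,ds\le1$ and $\int\lambda\tau\,ds=\int_0^T\lambda\,dt$. Gronwall's lemma, applied from the last zero of $L$, gives $L(s_1)\le C_0$.

At $s_1$ we have $D\ge(1-\gamma(c))N$. Hence $L(s_1)\ge(1-\gamma(c))^{1-\alpha}N$, and the theorem follows. ∥

### 3.3. The Stability Theorem

**THEOREM 3.3.** *Let $G$ be $(\alpha,K)$-round and let $(\mathcal L)$ satisfy (V). Let $x$ be a response with values in $(1+\epsilon)G$, where $0\le\epsilon\le1$. Then for every $c\in G$ there is $y\in S(c)$ with*

$$\|y-x\|_\infty\le\Theta\,\big(\epsilon+\|c-x(0)\|\big)^\alpha,\qquad \Theta=C\exp\Big(\alpha\int_0^T\lambda\,dt\Big), \tag{3.2}$$

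*where $C$ depends only on $\alpha$ and $K$.*

*Proof.* First let $J$ be any convex cost as above. Let $c\ne c'$ lie in $G$, and put $h=\min\{1,\|c-c'\|\}$.

For $0\le r<1$, Theorem 3.2 gives $\eta_r\in\partial V(rc)$ with $N(\eta_r)\le C_0(1-r)^{\alpha-1}$. The convex function $r\mapsto V(rc)$ has the subgradient $\langle\eta_r,c\rangle\le N(\eta_r)$. Integrating, and using lower semicontinuity at $r=1$, we obtain

$$V(c)-V((1-h)c)\le C_0h^\alpha/\alpha .$$

The subgradient inequality and (2.3) give

$$V((1-h)c)-V(c')\le N(\eta_{1-h})\,\|(1-h)c-c'\|\le C_0(1+K)h^\alpha .$$

Hence

$$V(c)-V(c')\le C_0(1+K+1/\alpha)\,\|c-c'\|^\alpha . \tag{3.3}$$

Now $\bar x=x/(1+\epsilon)$ is an admissible response, and $\|\bar x-x\|_\infty\le K\epsilon$. Choose $J(y)=\|y-\bar x\|_\infty$ and $c'=\bar x(0)$, so that $V(c')=0$. By (3.3), some $y\in S(c)$ satisfies

$$\|y-x\|_\infty\le K\epsilon+C_0(1+K+1/\alpha)\big(K\epsilon+\|c-x(0)\|\big)^\alpha .$$

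This implies (3.2). ∥

Following [1, Section 3], define the perturbed value $V(c;z)$ as the infimum of $J(x-z)$ over the responses from $c$ with $x-z\in X$.

**COROLLARY 3.4.** *Under the same hypotheses, let $J$ have Lipschitz constant $1$, whether or not it is convex. Then for all $c,c'\in G$ and $\|z\|_\infty\le1$,*

$$|V(c)-V(c')|\le\Theta\|c-c'\|^\alpha,\qquad V(c;z)\ge V(c)-(\Theta+1)\|z\|_\infty^\alpha .$$

*Proof.* For the first inequality, apply (3.2) with $\epsilon=0$ to an optimal response from either point. For the second, apply it with $\epsilon=\|z\|_\infty$ to each response that is feasible in the perturbed problem. ∥

*Remark.* Costs depending on the control cannot be included with a constant independent of $B$. Take $\dot x=\epsilon u$, $G=\Omega=[-1,1]$, $T=1$ and the cost $-\int_0^1u\,dt$. The optimal values at $1$ and $1-\epsilon$ are $0$ and $-1$.

## 4. SHARPNESS OF THE HYPOTHESES AND OF THE EXPONENTS

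All processes in this section have $A=0$, $T=1$ and a scalar control. Thus (V) holds with $u=0$, and $\lambda=0$.

### 4.1. Segments and Corners

**THEOREM 4.1.** *Suppose that $\partial G$ contains a segment, or that $G$ is not smooth. Then the maps $c\mapsto S(c)$ of these processes have no common modulus of continuity for the Hausdorff distance.*

*Proof.* Let $[a,b]\subset\partial G$ lie in the supporting plane $\langle\nu,\cdot\rangle=1$. Take $\Omega=[0,1]$ and $B=b-(1-\epsilon)a$. From $(1-\epsilon)a$ one can reach $b$. From $a$ no motion is admissible, since $\langle\nu,B\rangle=\epsilon>0$.

Next let $a$ have distinct normalized normals $\nu_1,\nu_2$. Work in a two-dimensional subspace containing $a$ on which they differ. Let $e_1,e_2$ span the kernels of two different strict convex combinations of $\nu_1$ and $\nu_2$. Each line $a+Re_i$ meets $G$ only at $a$.

By connectedness, $(1-\epsilon)a$ can be joined to $0$ inside $G$ by a finite polygon with sides parallel to $e_1$ or $e_2$. Let $x$ be a $C^1$ parametrization of this polygon, and take $B=\dot x$ and $\Omega=[-1,1]$. Then $x$ is admissible, while $S(a)$ contains only the constant response. ∥

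### 4.2. Polygonal Processes

**LEMMA 4.2.** *Let $G$ be symmetric and $(\alpha,K)$-round. Let $x_0,\dots,x_{l-1}\in\partial G$, and let $\eta_0,\dots,\eta_l$ be nonzero vectors such that*

$$\eta_{j+1}-\eta_j\in R_+\,\nu(x_j)\quad(0\le j<l),\qquad \langle\eta_j,x_j-x_{j-1}\rangle=0\quad(0<j<l). \tag{4.1}$$

*Put $\delta_j=1-\langle\eta_j,x_{j-1}\rangle/N(\eta_j)$ for $1\le j\le l$. Then there are a process with $\Omega=[-1,1]$ and $\|B(t)\|\le4K\sum_j\delta_j^\alpha$, an admissible response $x$, and a point $c\in G$, such that*

$$\|c-x(0)\|=\delta_l,\qquad \|y(1)-x(1)\|\ge\delta_l\,\frac{N(\eta_l)}{N(\eta_0)}\quad\text{for all }y\in S(c). \tag{4.2}$$

*Proof.* Let $c=a(\eta_l)$ and $x_l=(1-\delta_l)c$. Since $0\le\delta_l\le2$, we have $x_l\in G$. The orthogonality in (4.1) now holds for $j=l$ as well. Both $x_j$ and $x_{j-1}$ have depth $\delta_j$ below $a(\eta_j)$, so $\|x_j-x_{j-1}\|\le2K\delta_j^\alpha$.

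Let $x$ traverse the polygon $x_l,\dots,x_0$ in unit time, with a continuous velocity that vanishes at the vertices. Its speed can be kept at most twice the length of the polygon. Put $B=\dot x$.

For $y\in S(c)$, let $y_j$ be the position of $y$ when $x$ is at the $j$th vertex. Then $y_j-y_{j-1}$ is a multiple of $x_j-x_{j-1}$. By (4.1), and because $y_{j-1}\in G$,

$$\langle\eta_j,y_j-x_j\rangle=\langle\eta_j,y_{j-1}-x_{j-1}\rangle\le\langle\eta_{j-1},y_{j-1}-x_{j-1}\rangle .$$

Thus $\langle\eta_0,y(1)-x(1)\rangle\ge\langle\eta_l,c-x_l\rangle=\delta_lN(\eta_l)$. ∥

**THEOREM 4.3.** *Let $1<p<\infty$, $\alpha'>\alpha_p$ and $C>0$. For some $n$, with $G$ the unit ball of $l^p_n$, there are a process with $\Omega=[-1,1]$ and $\|B(t)\|\le1$, an admissible response $x$, and a point $c\in G$, such that*

$$\|y(1)-x(1)\|>C\,\|c-x(0)\|^{\alpha'}\quad\text{for all }y\in S(c). \tag{4.3}$$

*If $p=4$ and $\alpha'\ge0.222$, one may take $n=2$.*

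*Proof.* Fix a real $\zeta\ne1$ and $s>0$, and let $v=(1+s\zeta)/(1+s)$. Since $v$ lies strictly between $1$ and $\zeta$,

$$\kappa=d_q(v,\zeta)/d_q(1,\zeta)\in(0,1).$$

As $s\to0$,

$$\frac{\log(1+s)}{\log(1/\kappa)}\to\frac{d_q(1,\zeta)}{(1-\zeta)(1-\zeta^{\langle q-1\rangle})}=\frac{d_q(1,\zeta)}{d_q(1,\zeta)+d_q(\zeta,1)} .$$

By homogeneity, continuity and (2.5), the supremum of the last quotient over $\zeta$ is $1-\alpha_p$. We can therefore choose $\zeta$ and $s$ so that

$$(1+s)\,\kappa^{1-\alpha'}>1. \tag{4.4}$$

Take independent events $E_0,\dots,E_{l-1}$, with probabilities $b_j\in(0,1)$, on a probability space of $2^l$ points. Its $L^p$ space is isometric to $l^p_{2^l}$ and is paired with $L^q$ by expectation. Let $Y_j$ equal $\zeta$ on $E_j$ and $1$ elsewhere. Define

$$\eta_j=\prod_{i<j}(1+sY_i),\qquad x_j=\frac{(\eta_jY_j)^{\langle q-1\rangle}}{\|\eta_jY_j\|_q^{q-1}} .$$

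Then $\|x_j\|_p=1$, and $\eta_{j+1}-\eta_j=s\eta_jY_j$ is a positive multiple of $\nu(x_j)$. By independence,

$$1-\frac{\langle\eta_j,x_j\rangle}{\|\eta_j\|_q}=\Gamma(b_j,1),\qquad 1-\frac{\langle\eta_{j+1},x_j\rangle}{\|\eta_{j+1}\|_q}=\Gamma(b_j,v),$$

where

$$\Gamma(b,w)=1-\frac{1-b+b\,w\,\zeta^{\langle q-1\rangle}}{(1-b+b|w|^q)^{1/q}\,(1-b+b|\zeta|^q)^{1/p}}=b\,d_q(w,\zeta)+O(b^2).$$

The orthogonality in (4.1) is therefore the equation $\Gamma(b_j,1)=\Gamma(b_{j-1},v)$. For small $b_0>0$, the inverse function theorem solves it for all $j$, with $b_j=\kappa b_{j-1}+O(b_{j-1}^2)$. It follows that

$$\delta_j\asymp b_j\asymp b_0\kappa^j,\qquad N(\eta_j)=\prod_{i<j}(1+s)(1+O(b_i))\asymp(1+s)^j,$$

with constants independent of $j$ and of the small number $b_0$.

By Theorem 2.2, $K$ does not depend on $l$. Fix $b_0$ so small that $4K\sum_{j\ge1}\delta_j^{\alpha_p}\le1$. By (4.4), $N(\eta_l)\delta_l^{1-\alpha'}\to\infty$. So (4.2) gives (4.3) for large $l$.

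Now let $p=4$ and $n=2$. Near $(0,1)$ the boundary consists of the points $(z,1-f(z))$, where $f(z)=z^4/4+O(z^8)$ is analytic. Choose $z_{-1}>0$ small, and let the ratios $z_{j+1}/z_j$ be alternately $-1/10$ and $-5$. Thus $z_{j+2}=z_j/2$. Put

$$x_j=(z_j,1-f(z_j)),\qquad m_j=\frac{f(z_j)-f(z_{j-1})}{z_j-z_{j-1}},\qquad \eta_j=k_j\,(m_j,1),$$

where $k_0=1$ and

$$k_{j+1}\,(f'(z_j)-m_{j+1})=k_j\,(f'(z_j)-m_j).$$

Then $\eta_j$ is orthogonal to $x_j-x_{j-1}$, and $\eta_{j+1}-\eta_j=(k_{j+1}-k_j)(f'(z_j),1)$. With $H(r)=3-r-r^2-r^3$, we find

$$\frac{k_{j+1}}{k_j}=\frac{H(z_{j-1}/z_j)}{H(z_{j+1}/z_j)}+O(z_j^4).$$

The leading term is alternately $3168/3091$ and $913/108$. Both exceed $1$, so (4.1) holds. Their product exceeds $8.66$.

Finally, $N(\eta_j)\asymp k_j$. The depth $\delta_j$ is comparable to the greatest height of the chord above the graph of $f$ between $z_{j-1}$ and $z_j$, so $\delta_j\asymp z_j^4$. Every two steps divide $z_j^4$ by $16$. Since $8.66>16^{0.778}$, we have $N(\eta_l)\delta_l^{1-\alpha'}\to\infty$ for $\alpha'\ge0.222$. For small $z_{-1}$, Lemma 4.2 gives both $\|B\|\le1$ and (4.3). ∥

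*Remark.* Theorems 2.2, 3.3 and 4.3 identify $\alpha_p$ as the exact dimension-free exponent. They also place the best uniform exponent for $x_1^4+x_2^4\le1$ between $0.211$ and $0.222$. We do not determine the best exponent in a fixed dimension when $p\neq2$. Nor do we claim that $\xi_k$ is optimal for an individual set when $k\ge2$.

## 5. THE EUCLIDEAN BALL

### 5.1. Processes with Nonlinear Drift

Let $G=\{x\mid|x|\le1\}$, and consider

$$\dot x=f(t,x)+B(t)u,\qquad u(t)\in\Omega. \tag{5.1}$$

Responses and the sets $S(c)$ are defined as before. The hypotheses are:

(i) $B$ is continuous, and $\Omega$ is nonempty, compact and convex.

(ii) $f$ is continuous on $[0,T]\times R^n$, has linear growth, and is differentiable in $x$. For constants $\lambda,M\ge0$,

$$\langle e,f_x(t,x)e\rangle\le\lambda|e|^2,\qquad |f_x(t,x)-f_x(t,y)|\le M|x-y|.$$

(iii) For every $t$ and every unit vector $a$, there is $u\in\Omega$ with $\langle a,f(t,a)+B(t)u\rangle\le0$.

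For $|x|^2\le1+\epsilon$ and $|y|\le1$, put

$$\Delta_\epsilon(x,y)=|x-y|^2+\Big(\sqrt{1+\epsilon-|x|^2}-\sqrt{1-|y|^2}\Big)_+^2 .$$

**THEOREM 5.1.** *Assume (i)–(iii). Let $x$ be a response of (5.1) with $|x(t)|^2\le1+\epsilon$ on $[0,T]$, where $0\le\epsilon<2$. For each $c\in G$ there is $y\in S(c)$ such that*

$$\Delta_\epsilon(x(t),y(t))\le e^{2(\lambda+M)t}\max\{\epsilon,\ \Delta_\epsilon(x(0),c)\},\qquad 0\le t\le T. \tag{5.2}$$

*In particular,*

$$|x(t)-y(t)|\le e^{(\lambda+M)t}\sqrt\epsilon\quad\text{if }c=x(0), \tag{5.3}$$

$$|x(t)-y(t)|\le2e^{(\lambda+M)t}\,|c-x(0)|^{1/2}\quad\text{if }\epsilon=0. \tag{5.4}$$

*Proof.* The set $S(c)$ is compact. By increasing $\epsilon$ slightly and passing to the limit, we may assume that $\epsilon>0$ and that $w(t)^2=1+\epsilon-|x(t)|^2>0$ for all $t$.

Let $E(t)$ be the right side of (5.2). For $0\le\theta\le1$, put $P(\theta)=\theta E-\theta(1-\theta)\epsilon$. Since $E\ge\epsilon$, we have $0\le P\le\theta E$. Define

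$$F(t,y)=\max_{0\le\theta\le1}\big\{|y-\theta x(t)|^2-(1-\theta)^2-P(\theta)\big\}.$$

The expression in braces equals

$$\theta\,(|x-y|^2-E)-(1-\theta)(1-|y|^2)+\theta(1-\theta)w^2 .$$

For $v,w\ge0$ we have $\sup_{0<\theta\le1}(1-\theta)(w^2-v^2/\theta)=(w-v)_+^2$. It follows that

$$F(t,y)\le0\iff |y|\le1\ \text{ and }\ \Delta_\epsilon(x(t),y)\le E(t). \tag{5.5}$$

The expression is strictly concave in $\theta$. Its maximizer $\theta(t,y)$ is therefore unique and continuous, and the maximum is a $C^1$ function of $(x,y,E)$.

Put $e=y-\theta(t,y)x(t)$. Let $\Omega(t,y)$ be the set of minimizers of $\langle e,B(t)\,\cdot\,\rangle$ over $\Omega$, and consider

$$\dot y\in f(t,y)+B(t)\Omega(t,y),\qquad y(0)=c .$$

The right side is upper semicontinuous, has nonempty compact convex values, and has linear growth. So a solution exists on $[0,T]$ [16, Chapter 2]. By measurable selection it is a response. Along it $F$ is absolutely continuous, $F\le0$ initially, and

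$$\dot F=2\langle e,\dot y-\theta\dot x\rangle-2(\lambda+M)\theta E\quad\text{a.e.} \tag{5.6}$$

Consider a time at which $F>0$. Then $|e|^2-(1-\theta)^2=F+P>0$. Put $a=e/|e|$ and $d=|e|-(1-\theta)>0$, so that

$$y=\theta x+(1-\theta)a+da,\qquad |e|\,d\le F+P,\qquad 2(1-\theta)d\le F+P. \tag{5.7}$$

Let $u$ be the control of $x$, and let $k\in\Omega$ be given by (iii) at $a$. Compare the control of $y$ with $\theta u+(1-\theta)k\in\Omega$. Suppressing $t$, and using (ii) and (5.7), we obtain

$$\begin{aligned}\langle e,\dot y-\theta\dot x\rangle&\le\langle e,\ f(y)-\theta f(x)-(1-\theta)f(a)\rangle\\ &\le\lambda|e|\,d+\tfrac12M\,\theta(1-\theta)\,|e|\,|x-a|^2 .\end{aligned} \tag{5.8}$$

The last term vanishes unless $0<\theta<1$. In that case stationarity in $\theta$ gives $2(1-\theta)-2\langle e,x\rangle=P'(\theta)$. Hence

$$|e|\,|x-a|^2\le(2+\epsilon)|e|-2\langle e,x\rangle=(2+\epsilon)d+P'+\epsilon(1-\theta).$$

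Taylor's formula for the quadratic $P$ reads $E=P+(1-\theta)P'+\epsilon(1-\theta)^2$. Together with (5.7) and $\epsilon<2$, this yields

$$(1-\theta)|e|\,|x-a|^2\le(2+\epsilon)(1-\theta)d+E-P\le2(F+E).$$

Thus the right side of (5.8) is at most $(\lambda+M)(F+\theta E)$. By (5.6),

$$\dot F\le2(\lambda+M)F\quad\text{a.e. on }\{F>0\}.$$

Gronwall's lemma gives $F\le0$ throughout, and (5.5) gives $y\in S(c)$ and (5.2).

The special cases follow from $\Delta_\epsilon(c,c)\le\epsilon$ and $\Delta_0(c',c)\le4|c-c'|$. ∥

*Remark.* Equality can occur in (5.3). Let $f=0$, $|c|=1$ and $\Omega=[-1,1]$, and let $B$ be a unit vector orthogonal to $c$. Take $x(t)=c+tB$ on $[0,\sqrt\epsilon]$. The only admissible response from $c$ is constant.

### 5.2. An Application to the Minimum-Norm Problem

We return to (1.1), normalized so that $\beta=1$. Assume that the system is dissipative, that is, $A(t)+A^*(t)\le0$. Then (i)–(iii) hold with $\lambda=M=0$. Let

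$$r_T(c)=\min\{|x(T)|\mid x\in S(c)\},$$

so that the optimal cost is $\frac12r_T(c)^2$.

Lift each $c\in G$ to the point $\hat c=(c,\sqrt{1-|c|^2})$ of the upper unit hemisphere. The angle $\angle(\hat c,\hat c')$ is the distance on the ball known in approximation theory as the Dubiner or Baran distance [17].

**THEOREM 5.2.** *For a dissipative system and all $c,c'$ in the closed unit ball,*

$$|\arcsin r_T(c)-\arcsin r_T(c')|\le\angle(\hat c,\hat c'). \tag{5.9}$$

*Suppose also that $A$ and $B$ are constant. Let $\varrho(T)\le1$ be the largest radius such that $r_T(c)=0$ for all $|c|\le\varrho(T)$. Then*

$$\arcsin\varrho(T_1+T_2)\ge\min\Big\{\frac\pi2,\ \arcsin\varrho(T_1)+\arcsin\varrho(T_2)\Big\}. \tag{5.10}$$

*Proof.* Let $x\in S(c')$ be optimal. Theorem 5.1 gives $y\in S(c)$ with

$$\Delta_0(x(T),y(T))\le\Delta_0(c',c)\le|\hat c-\hat c'|^2 .$$

If $|y(T)|\le|x(T)|$, then $r_T(c)\le r_T(c')$. Otherwise the left side equals $|\hat x(T)-\hat y(T)|^2$, so the angle between these two points is at most $\angle(\hat c,\hat c')$. Since $\arcsin|x|$ is the angle between $\hat x$ and the pole, the triangle inequality on the sphere gives one half of (5.9). The other half follows by symmetry.

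For (5.10), let $\arcsin|c|$ be at most its right side. Let $c'$ be the point nearest to $c$ in the ball of radius $\varrho(T_1)$. Then $r_{T_1}(c')=0$ and $\angle(\hat c,\hat c')\le\arcsin\varrho(T_2)$. By (5.9), $r_{T_1}(c)\le\varrho(T_2)$. A further time $T_2$ brings the state to the origin. ∥

Thus, if every state of norm at most $\frac12$ can be brought to rest admissibly in time $T$, then every state of the closed unit ball can be brought to rest admissibly in time $3T$, with the same bound on the control. Taking convex combinations with the free motion gives only the radius $1-2^{-k}$ after time $kT$. The addition of angles in (5.10) resembles that in quantum amplitude amplification [18].

*Remark.* Inequality (5.10) becomes an equality in a limiting case. Consider the oscillator $\dot x_1=x_2$, $\dot x_2=-x_1+u$, with $0<T\le\pi/2$. Admissible responses satisfy $|\dot x_1|\le\sqrt{1-x_1^2}$, so $\varrho(T)\le\sin T$.

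Conversely, let $|c|\le r<\sin T$ and $\varphi(t)=c_1\sin(T-t)/\sin T$. The curve $(\varphi,\dot\varphi)$ has norm at most $r/\sin T<1$. On two short end intervals, replace $\dot\varphi$ by linear interpolation to the values $c_2$ at $0$ and $0$ at $T$. Then add a small interior bump to $\dot\varphi$ to restore its integral. The result is a response from $c$ to $0$ inside the ball, with control bounded uniformly in $c$. Hence $\varrho(T)\to\sin T$ as the control bound $\rho$ tends to infinity.
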